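# Intrusion Detection Thresholds without Knowing Future Damage: Tight Competitive Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The harm that an undetected attack does to a cyber-physical system changes over time, so the threshold of a detector should change as well. The known optimal algorithms for the resulting attacker-defender game take the damage at every future timestep as input. An operator rarely has this information.

We determine, up to constant factors, what it costs not to have it. We use the game of Ghafouri et al., in which the detection delay is a deterministic, monotone function of the threshold and threshold changes are costly. The defender sees only the next $w$ of $T$ timesteps. Its benchmark knows all future damage and may randomize secretly. Losses exclude unavoidable false alarms, and the benchmark is charged one extra threshold change. For one attack type and *every* detector with finitely many thresholds, the optimal competitive ratio is $\Theta(\log(2+\kappa))$, where $\kappa$ is an explicit parameter of the trade-off between delay and false positives. The worst case over detectors is $\Theta(\log\log(4T/w))$. For any number of attack types, a deterministic polynomial-time algorithm achieves ratio $O(\log\log T)$. In the worst case, no randomized algorithm improves on this order, even with a forecast of $T^{1-\varepsilon}$ timesteps.

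## 1 Introduction

An anomaly detector in a water network or a power grid must balance two losses. A low threshold ends attacks early but produces many false alarms. A high threshold saves this effort but lets attacks run longer. The right balance depends on the state of the plant, since an attack at peak load is worse than an attack at night, and a strategic attacker will wait for the worst moment.

Ghafouri et al. [1] modeled this conflict as a Stackelberg game. The defender commits to a threshold for each timestep, and the attacker then chooses when to strike. The defender pays for false alarms, for threshold changes, and for the damage done before detection. They gave a dynamic program that finds an optimal schedule from the complete damage function. They also proposed randomized thresholds and multiple subsystems as directions for further study.

In a dynamical environment, however, the damage function is the input that the defender is least likely to know. Equipment failures and surges in demand create critical periods without warning, and a schedule computed for the wrong damage function comes with no guarantee. This raises two questions. How well can thresholds be adapted to damage that is revealed over time? And how far ahead must the defender see before a forecast helps?

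We answer both in the model of [1], where delay is a deterministic function of the threshold. We compare an *online* defender, who sees the next $w$ timesteps, with a *clairvoyant* defender, who knows the whole future and may use a secret random schedule. The competitive ratio compares their avoidable losses, with the cost of one threshold change added to the benchmark. Our results are as follows.

- **Every detector, one attack type.** The optimal ratio is $\Theta(\log(2+\kappa))$, with absolute constants (Theorem 1). Here $\kappa$ counts the essentially different thresholds that may be worth holding for a long time.
- **Any number of attack types.** A deterministic algorithm has ratio $O(\log\log T)$, independently of the number of types (Theorem 2). The damage it permits is within a constant factor of the benchmark. For some detectors, no randomized algorithm with $w\le T^{1-\varepsilon}$ has a ratio of lower order.
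- **The value of a forecast.** For one attack type and an exponential trade-off curve, the shape associated with CUSUM, the ratio is $\Theta(\log\log\log T)$ without a forecast and constant for $w\ge T^\varepsilon$. For a power law with exponent above one, a constant ratio requires $w=\Omega(T)$.
- **Randomization and subsystems.** With one attack type, secret randomization improves the clairvoyant loss by at most a constant factor. The online upper bound extends to subsystems with separate detectors, with one extra threshold change per subsystem.

The bounds determine orders of growth. Their constants are large and have not been optimized.

Section 2 describes the system, and Section 3 defines the online game. Section 4 gives the algorithm, its analysis, and the lower bound. Section 5 evaluates the ratio for specific detectors. Section 6 reviews related work, and Section 7 concludes.

## 2 System Model

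Table 1 collects the main symbols. Logarithms are to base 2, and a power of two is a number $2^i$ with $i\in\mathbb Z$.

**Table 1.** List of Symbols

| Symbol | Description |
|---|---|
| $T$, $w$ | horizon and forecast length |
| $\Lambda$, $n$ | set and number of attack types |
| $\mathcal D(k,\lambda)$ | damage of an ongoing attack of type $\lambda$ at timestep $k$ |
| $\ell(\eta,\lambda)$ | reaction time of threshold $\eta$ against type $\lambda$ |
| $c(\eta)$ | avoidable false-alarm cost per timestep |
| $C_d$ | cost of one threshold change |
| $\rho_\lambda(g)$ | least cost per timestep of a reaction time at most $g$ |
| $L^*$, $L^*_{\det}$ | optimal clairvoyant loss, with and without randomization |
| $R^*$ | optimal competitive ratio |
| $\kappa$ | ladder number |

### 2.1 Attack Model

Time runs over $\{1,\dots,T\}$, where $T\ge2$. An attack is a pair $(k,\lambda)$ of a starting time and a type from a finite set $\Lambda$, with $n=|\Lambda|$. The model of [1] is the case $n=1$, in which we omit $\lambda$. Types, which appear in the journal version [2], can represent different targets or attack magnitudes.

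**Definition 1** (Damage Function). A damage function is any map $\mathcal D:\{1,\dots,T\}\times\Lambda\to[0,\infty)$. For an interval $W$ of timesteps, we write $\mathcal D(W,\lambda)=\sum_{k\in W}\mathcal D(k,\lambda)$.

### 2.2 Detector

The detector has a finite set of thresholds, the largest of which is $\eta_{\max}$. Threshold $\eta$ has a false positive rate $FP(\eta)$, which is nonincreasing in $\eta$. It has a delay $\delta(\eta,\lambda)\in\{0,1,\dots\}\cup\{\infty\}$, which is nondecreasing in $\eta$. We make no other assumption about these functions. With $C\ge0$ denoting the cost of a false alarm, let

$$\ell(\eta,\lambda)=\delta(\eta,\lambda)+1,\qquad c(\eta)=C\,\big(FP(\eta)-FP(\eta_{\max})\big).$$

We call $\ell$ the *reaction time*. The cost $c$ omits the false alarms that every schedule incurs. Restoring them preserves all our upper bounds, and there are none if the detector can be switched off.

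For an integer $g\ge1$, define

$$\rho_\lambda(g)=\min\{c(\eta):\ell(\eta,\lambda)\le g\},$$

where $\min\emptyset=\infty$. This function is nonincreasing in $g$.

To *run at rate* $y\ge0$ means to use the lowest threshold with $c(\eta)\le y$. This costs at most $y$ per timestep. Its reaction time against $\lambda$ is at most $g$ whenever $\rho_\lambda(g)\le y$.

## 3 Problem Statement

### 3.1 Clairvoyant Thresholds

**Strategic Choices.** The defender chooses a probability distribution over schedules $\boldsymbol\eta=(\eta_1,\dots,\eta_T)$. The attacker knows this distribution and the whole damage function, and chooses an attack $(k,\lambda)$. The attack ends at

$$\sigma(\boldsymbol\eta,k,\lambda)=\min\{t\in[k,T]:\ell(\eta_t,\lambda)\le t-k+1\},$$

or at $T$ if there is no such $t$.

**Defender's Loss and Attacker's Payoff.** Each threshold change costs $C_d\ge0$. The *operating cost* of a schedule is

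$$Z(\boldsymbol\eta)=C_d\,|\{t<T:\eta_t\ne\eta_{t+1}\}|+\sum_{t=1}^Tc(\eta_t).$$

The attacker's payoff is the expected damage. Against a best response, the defender's loss is

$$\mathcal L=\mathbb E\,Z(\boldsymbol\eta)+\max_{k,\lambda}\ \mathbb E\,\mathcal D\big([k,\sigma(\boldsymbol\eta,k,\lambda)],\lambda\big).$$

**Definition 2** (Clairvoyant Optimum). Given $\mathcal D$, let $L^*$ be the minimum loss over all distributions. Let $L^*_{\det}\ge L^*$ be the minimum over deterministic schedules.

The problem studied in [1] is the computation of $L^*_{\det}$ for $n=1$.

### 3.2 Online Thresholds

An *online strategy with forecast* $w\in\{1,\dots,T\}$ knows the detector, $T$, and $C_d$. It chooses $\eta_t$ using only the values $\mathcal D(k,\cdot)$ with $k\le t+w-1$ and its own random bits. For $w=1$, it sees only the present and the past. The damage function is fixed before the random bits are drawn.

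**Definition 3** (Competitive Ratio). An online strategy is $R$-competitive if $\mathcal L\le R\,(L^*+C_d)$ for every damage function. The infimum of such $R$ over all online strategies is denoted by $R^*$.

The term $C_d$ accounts for the initial threshold, which the benchmark chooses for free. To see why it is needed, let $w=1$ and $C_d=T$, and take a detector that is either off or has $\ell=1$ and $c=1/T$. A purely multiplicative guarantee forces the defender to start with the detector off when $\mathcal D(1)=0$. If all later damages equal 1, it loses at least $T-1$, while $L^*\le2$.

## 4 Selection of Online Thresholds

For one attack type, the difficulty of the online game is captured by a single parameter.

**Definition 4** (Ladder Number). Let $n=1$ and $C_d>0$. Thresholds $\zeta_1<\dots<\zeta_k$ of positive cost form a *ladder* if

$$\ell(\zeta_{j+1})\ge2\ell(\zeta_j),\qquad c(\zeta_{j+1})\le c(\zeta_j)/2\qquad(1\le j<k),$$

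and

$$\max\{w,\ell(\zeta_k)\}\le \frac{C_d}{c(\zeta_j)}\le T\qquad(1\le j\le k).$$

The ladder number $\kappa$ is the greatest length of a ladder. It is zero if no ladder exists or if $C_d=0$.

The quantity $C_d/c(\zeta)$ is the time after which holding $\zeta$ has cost as much as one change. The last condition places these times within the horizon, but beyond the forecast and beyond all reaction times on the ladder. In particular, $\kappa\le1+\log(T/w)$.

**Theorem 1.** *Let $n=1$. For every detector and all $T$, $w$, and $C_d$,*

$$R^*=\Theta(\log(2+\kappa)),$$

*with absolute constants. A deterministic polynomial-time strategy attains the upper bound. The lower bound holds for randomized strategies, even if $L^*$ is replaced by $L^*_{\det}$.*

For any $n$, define

$$H=\min\{n,\lceil\log T\rceil\},\qquad K=\begin{cases}2\kappa+2&\text{if }n=1,\\ 2+\log(T/w)&\text{if }n>1.\end{cases}$$

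**Theorem 2.** *For every detector, set of attack types, and damage function, Algorithms 1 and 2 produce a deterministic online schedule with*

$$\mathcal L\le(562+28\log H+56\log K)\,(L^*+C_d).$$

*No attack against this schedule causes more than $422L^*+28C_d$ damage. In particular, $R^*=O(\log\log(4T))$ uniformly in $n$.*

We first describe the algorithms and prove Theorem 2. This gives the upper bound of Theorem 1, since $H=1$ when $n=1$. The lower bound follows in Section 4.3.

### 4.1 Algorithm

The strategy has two parts. The *planner* decides how sensitive the detector must be, and occasionally orders a *probe*, which is a single timestep at a high rate. The *controller* meets the planner's demands between probes with few threshold changes.

Let $r(0)=0$. For $x>0$, let $r(x)$ be the least power of two that is at least $\max\{x,C_d/(2T)\}$. Then

$$x\le r(x)<\max\{2x,\ C_d/T\}\qquad(x>0).\tag{1}$$

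The planner keeps a budget $B$, which serves as an estimate of the tolerable damage. For each type, it cuts time into *blocks*. A block closes once it contains a short window of high damage. The planner also cuts time into *phases*. A phase is completed once meeting its largest rounded demand throughout the phase would have cost more than one change.

**Algorithm 1.** Planner

```
Initialize B ← 0, u ← 1, X ← 0, a_λ ← 1 for all λ,
           q_y ← 0 for all powers of two y.
for t = 1, ..., T:
 1  for each type λ:
 2     if some interval W ⊆ [a_λ, t] has 4|W| ≤ t − a_λ + 1
          and D(W, λ) > B + ρ_λ(|W|):
 3        close the block [a_λ, t], with one such W as its window;
          its scale g is the least power of two ≥ |W|,
          and its demand is x = ρ_λ(g)
 4        if no probe at a time s ∈ [a_λ, t − 1] had
             rate ≥ ρ_λ(s − a_λ + 1):
 5           mark the block as exposed;  X ← max{X, x}
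 6        a_λ ← t + 1
 7  X_t ← X
 8  if r(X) · (t − u + 1) > C_d:
 9     p ← r(max{X, C_d});  B ← B + p
10     add p to q_y for every power of two y with p ≤ y ≤ Hp
11     order a probe at time t, at the largest rate y with q_y ≥ y
12     reset every counter with q_y ≥ y to zero
13     complete the phase [u, t], with price p;  u ← t + 1;  X ← 0
```

The blocks of each type partition the horizon, and so do the phases. The last block may remain open, and the last phase may remain incomplete. Since $q_p\ge p$ after Line 10, every completed phase satisfies

$$\text{probe rate}\ \ge\ p\ \ge\ \max\{X,C_d\},\qquad p<2\max\{X,C_d\}.\tag{2}$$

A phase can be completed only if $X>0$. Its *witness* is a fixed exposed block that closed during the phase and has demand $X$.

The controller selects rates from the set

$$\mathcal R=\{r(\rho_\lambda(2^i)):\lambda\in\Lambda,\ 1\le2^i\le T,\ 0<\rho_\lambda(2^i)<\infty\}.$$

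Suppose that $t$ is not a probe time, that $X_t>0$, and that the phase containing $t$ starts at $u$. The *admissible* rates are

$$A_t=\{y\in\mathcal R:\ r(X_t)\le y\le C_d/(t-u+1)\}.$$

This set contains $r(X_t)$, and it can only shrink during a phase.

**Algorithm 2.** Controller at timestep $t$

```
 1  if a probe is ordered at t:  run at the probe's rate
 2  else if X_t = 0:  run at rate 0
 3  else if the previous rate was selected in this phase
          and lies in A_t:  keep it
 4  else:
 5     t' ← last non-probe timestep of this phase in [t, t + w − 1]
 6     select a median of A_t' and run at that rate
```

The planner does not depend on the controller's selections. The controller can therefore simulate it up to time $\min\{t+w-1,T\}$ using the forecast, so the strategy is online. At every timestep $t$, the rate is at least $X_t$.

Line 2 of the planner examines $O(T^2)$ intervals per type and timestep. Hence, the number of arithmetic and rounding operations is polynomial in $T$, $n$, and the number of thresholds.

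### 4.2 Upper Bound

Fix a damage function and an optimal clairvoyant distribution. A schedule *catches* $(W,\lambda)$ at time $t\in W$ if $\ell(\eta_t,\lambda)\le t-\min W+1$. We begin with two observations.

**Lemma 1.** *Every $\mathcal D(k,\lambda)$ is at most $L^*$. If $\mathcal D(W,\lambda)>2L^*$, then the optimal distribution catches $(W,\lambda)$ with probability at least $1/2$, and $\rho_\lambda(|W|)\le2L^*$.*

*Proof.* The attack $(k,\lambda)$ always causes at least $\mathcal D(k,\lambda)$ damage. The attack $(\min W,\lambda)$ causes at least $\mathcal D(W,\lambda)$ whenever $(W,\lambda)$ is not caught. Both expected damages are at most $L^*$, which gives the first two claims. A schedule that catches $(W,\lambda)$ has $Z\ge\rho_\lambda(|W|)$. The last claim follows from $\mathbb EZ\le L^*$. ∎

**Lemma 2.** *Let $[a,b]$ be an exposed block with scale $g$ and demand $x$. Then $b-a+1>2g$. If a probe at time $s\in[a,b-1]$ has rate at least $x$, then*

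$$s-a+1<g<b-s.$$

*Proof.* We have $b-a+1\ge4|W|>2g$. Since the block is exposed, the probe's rate is below $\rho_\lambda(s-a+1)$. Thus $\rho_\lambda(s-a+1)>x=\rho_\lambda(g)$, so $s-a+1<g$. Subtracting gives $b-s>g$. ∎

#### 1) Bounding the Budget

The next lemma is the central step. One expensive timestep of the benchmark may catch the windows of many types, while the online defender meets their demands one at a time. The lemma limits how much this can cost.

**Lemma 3.** *Let $\boldsymbol\eta$ be any schedule. The completed phases whose witness windows are caught by $\boldsymbol\eta$ have total price at most $12Z(\boldsymbol\eta)$.*

*Proof.* Consider such a phase $[u,e]$, with price $p$. Let its witness be $[a,b]$, with type $\lambda$, window $W$, scale $g$, and demand $x>0$. Note that $u\le b\le e$. Choose a time $t\in W$ at which $(W,\lambda)$ is caught, and put $z=c(\eta_t)$. Since $t-\min W+1\le\min\{g,t-a+1\}$,

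$$z\ge x\qquad\text{and}\qquad z\ge\rho_\lambda(t-a+1).\tag{3}$$

*Case 1: $t\ge u$.* Consider what $\boldsymbol\eta$ pays inside the phase, counting changes between two of its timesteps. This amount is at least $z\ge x$. We claim that it is also at least $C_d/2$.

The claim is clear if $\boldsymbol\eta$ makes a change inside the phase. Otherwise, $\boldsymbol\eta$ pays $z(e-u+1)$. Line 8 gives $r(x)(e-u+1)>C_d$, so $r(x)>C_d/T$. By (1), $r(x)<2x$, and therefore $z(e-u+1)>C_d/2$.

By (2), the amount paid is at least $p/4$. Phases are disjoint, so the phases in this case have total price at most $4Z(\boldsymbol\eta)$.

*Case 2: $t<u$.* We *charge* the phase to $t$. By (3) and the exposure of the witness,

$$\text{no probe in }[t,u-1]\text{ has rate at least }z.\tag{4}$$

There is a probe at $u-1$, and its rate is at least $C_d$. Hence $z>C_d$. Let $y$ be the least power of two with $y\ge z$. Since $\max\{x,C_d\}\le z$, we have $p\le y$. The numbers $z$ and $y$ depend only on $t$.

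We claim that at most $H$ phases charged to $t$ have the same price. Their witnesses are distinct blocks containing $t$, so there are at most $n$ of them. For the other bound, take two such phases, ending at $e<e'$. Let $[a',b']$ be the witness of the later one, so that

$$a'\le t<e<b'\le e'.$$

The probe at $e$ has rate at least the common price, which is at least the demand of $[a',b']$. Lemma 2 gives

$$e'-e\ \ge\ b'-e\ >\ e-a'+1\ >\ e-t.$$

The distance from $t$ therefore more than doubles from one such phase to the next. These distances lie in $[1,T-1]$, so there are at most $\lceil\log T\rceil$ such phases. This proves the claim.

Prices are powers of two. By the claim, the phases charged to $t$ with $p<y/H$ have total price at most $H\cdot2y/H=2y$.

Every other phase charged to $t$ has $p\le y\le Hp$, so it adds its price to $q_y$. Consider all of these phases except the last. If their prices summed to $y$ or more, then $q_y$ would reach $y$ after time $t$ and before the last phase begins. This would trigger a probe of rate at least $y$, contradicting (4) for the last phase. The last phase itself has price at most $y$, so this group has total price at most $2y$.

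The total charged to $t$ is thus at most $4y\le8c(\eta_t)$. Summing over $t$ bounds Case 2 by $8Z(\boldsymbol\eta)$. ∎

Let $\bar B$ be the final budget, that is, the sum of all prices.

**Lemma 4.** $\bar B\le28L^*+2C_d$.

*Proof.* Call a completed phase *heavy* if its witness has $\mathcal D(W,\lambda)>2L^*$, and *light* otherwise. The phases do not depend on the benchmark's random choices. Taking expectations in Lemma 3 and applying Lemma 1, we see that the heavy phases have total price at most $24\,\mathbb EZ\le24L^*$.

Now consider the last light phase, if there is one. Let $B$ be the budget during this phase, and let $x$ be the demand of its witness. Line 2 gives

$$B+x\le B+\rho_\lambda(|W|)<\mathcal D(W,\lambda)\le2L^*.$$

By (2), the budget after the phase is at most $B+2x+2C_d\le4L^*+2C_d$. This amount includes the prices of all light phases. ∎

#### 2) Bounding the Damage

**Lemma 5.** *No attack against the online schedule causes more than $14\bar B+30L^*$ damage.*

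*Proof.* Let $[a,b]$ be a closed block of type $\lambda$. We first show that the attack $(a,\lambda)$ is detected by time $b$. If the block is not exposed, a probe detects it. If the block is exposed, the rate at time $b$ is at least

$$X_b\ge\rho_\lambda(g)\ge\rho_\lambda(b-a+1),$$

which suffices. Attacks of type $\lambda$ that start before $a$ are then also detected by time $b$. Consequently, every attack runs within at most two blocks of its type.

It remains to bound the damage in one block. Suppose that the test in Line 2 fails for $[a,t]$. Let $W\subseteq[a,t]$ be an interval with $4|W|\le t-a+1$. Then $\mathcal D(W,\lambda)\le\bar B+\rho_\lambda(|W|)$. By Lemma 1, either $\mathcal D(W,\lambda)\le2L^*$ or $\rho_\lambda(|W|)\le2L^*$. In both cases,

$$\mathcal D(W,\lambda)\le\bar B+2L^*.$$

If $t-a+1\ge4$, put $h=\lfloor(t-a+1)/4\rfloor$. Since $t-a+1\le4h+3\le7h$, seven such intervals cover $[a,t]$. If $t-a+1\le3$, the damage in $[a,t]$ is at most $3L^*$. Thus $\mathcal D([a,t],\lambda)\le7\bar B+14L^*$.

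This covers an open block. A closed block has one further timestep, whose damage is at most $L^*$. Every block therefore has damage at most $7\bar B+15L^*$. ∎

#### 3) Bounding the Number of Changes

**Lemma 6.** *The controller makes at most $1+\log K$ selections in each phase.*

*Proof.* If $C_d=0$, a phase is completed as soon as $X>0$, and there are no selections. Assume $C_d>0$. Consider a phase that starts at $u$ and has selections at $t_1<\dots<t_S$, where $S\ge2$. Let $t_i'$ be the value of $t'$ at the $i$th selection.

The rate selected at $t_i$ remains admissible through $t_i'$, so $t_{i+1}>t_i'$. The set $A_{t_{i+1}}$ consists of consecutive elements of $A_{t_i'}$ and omits the selected median. Hence

$$|A_{t_{i+1}'}|\le|A_{t_{i+1}}|\le|A_{t_i'}|/2.$$

Writing $A=A_{t_1'}$, we obtain $2^{S-1}\le|A|$. It suffices to prove $|A|\le K$.

Because there is a second selection, $t_1'=t_1+w-1$. The elements of $A$ are therefore powers of two in $[C_d/(2T),\,C_d/w]$. This gives $|A|\le2+\log(T/w)$ and settles the case $n>1$.

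Let $n=1$. At time $t_1$, an exposed block $[a,t_1]$ closes with demand $X_{t_1}=\rho(g)>0$. We claim that $t_1-u+1\ge g$. If $a\ge u$, this follows from the first part of Lemma 2. If $a<u$, the probe at $u-1$ has rate at least $C_d$, and $C_d\ge X_{t_1}$ because $t_1$ is not a probe time. The second part of Lemma 2 then gives the claim. Hence, every $y\in A$ satisfies

$$r(\rho(g))\le y\le C_d/\max\{w,g\}.\tag{5}$$

At most two elements of $A$ are below $2C_d/T$. List the others as $y_1>\dots>y_k$. Let $i_j\ge0$ be the least integer with $r(\rho(2^{i_j}))=y_j$, and let $\xi_j$ be a threshold attaining $\rho(2^{i_j})$. Monotonicity and (5) give $i_1<\dots<i_k$ and $2^{i_k}\le g$. By (1) and the minimality of $i_j$,

$$y_j/2<c(\xi_j)\le y_j,\qquad 2^{i_j-1}<\ell(\xi_j)\le2^{i_j}.$$

It follows that $c(\xi_{j+2})\le c(\xi_j)/2$ and $\ell(\xi_{j+2})\ge2\ell(\xi_j)$. Moreover, every $\xi_j$ has

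$$\ell(\xi_j)\le g\qquad\text{and}\qquad\max\{w,g\}\le C_d/c(\xi_j)\le T.$$

Thus $\xi_1,\xi_3,\xi_5,\dots$ is a ladder. We conclude that $k\le2\kappa$ and $|A|\le2\kappa+2$. ∎

#### 4) Total Loss

*Proof of Theorem 2.* A probe of rate $y$ empties a counter holding at least $y$. Each price is added to at most $1+\log H$ counters. The false alarms of all probes therefore cost at most $(1+\log H)\bar B$.

A selected rate $y$ is used only while $y(t-u+1)\le C_d$. Each selection thus costs at most $C_d$ in false alarms and $C_d$ for the change. All other changes occur on entering or leaving a probe.

If $F$ phases are completed, then $FC_d\le\bar B$ by (2). There are at most $F+1$ phases in total. Lemma 6 gives

$$
\begin{aligned}
Z&\le(1+\log H)\bar B+2(1+\log K)(\bar B+C_d)+2\bar B\\
&\le(5+\log H+2\log K)(\bar B+C_d).
\end{aligned}
$$

By Lemma 4, $\bar B+C_d\le28(L^*+C_d)$. By Lemmas 4 and 5, the damage is at most $422L^*+28C_d$. Adding the two bounds proves the theorem. ∎

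### 4.3 Lower Bound

We construct an environment that forces the defender to perform a binary search along a ladder, again and again.

**Proposition 1.** *Let $n=1$ and $\kappa\ge6$. Let $M\ge1$ be the largest integer with $1+M2^M\le\kappa/2$, and let $Q=\lfloor2^{\kappa/2}/5\rfloor$. For every randomized online strategy with forecast $w$, there is a damage function such that*

$$\mathcal L\ge\tfrac12QM\,C_d\qquad\text{and}\qquad L^*_{\det}\le7Q\,C_d.$$

*Proof.* Rescale costs and damages so that $C_d=1$. Take a ladder $\zeta_1,\dots,\zeta_\kappa$, and put $J=2^M$. For $1\le j\le J$, let $\theta_j=\zeta_{1+jM}$, with reaction time $\ell_j$ and cost $c_j$. Put $h=\max\{w,\ell_J\}$. Since $2^M\ge2M$, Definition 4 gives

$$\ell_{j+1}\ge M\ell_j,\qquad c_{j+1}\le c_j/2,\qquad 2Mh\,c_1\le1,\qquad c_J\ge2^{\kappa/2}/T.\tag{6}$$

*Construction.* The damage function consists of $Q$ epochs, followed by zeros. An epoch begins with the index interval $I=\{1,\dots,J\}$ and has $M$ rounds. In each round, let $j$ be the largest index in the lower half of $I$. The round opens with a *pause* of $h$ timesteps of zero damage. An independent fair coin then decides how it continues.

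- On heads, there is a *burst* of $\ell_{j+1}$ timesteps, each with damage $Q/\ell_j$. The interval $I$ is replaced by its lower half.
- On tails, there is a *lull* of $\lceil1/c_{j+1}\rceil$ timesteps of zero damage. The interval $I$ is replaced by its upper half.

At the end of the epoch, $I=\{j^*\}$ for some $j^*$.

The pauses and bursts of an epoch take at most $2Mh\le1/c_{j^*}$ timesteps. The indices $j+1$ of its lulls are distinct and at most $j^*$. Since every $c_i\le1$, the lulls take at most $\sum_{i\le j^*}2/c_i\le4/c_{j^*}$ timesteps. An epoch therefore has length at most $5/c_{j^*}\le5/c_J$. By (6), all $Q$ epochs fit within the horizon.

*Clairvoyant loss.* Hold $\theta_{j^*}$ throughout each epoch, and use $\eta_{\max}$ after the last one. Each epoch costs at most 5 in false alarms and at most one change, so $Z\le6Q$.

Every burst in an epoch has $j\ge j^*$, so its damage per timestep is at most $Q/\ell_{j^*}$. An attack spends at most $\ell_{j^*}$ timesteps in the epoch where it starts, and causes at most $Q$ damage there. If it reaches another epoch, it is detected during the first pause, because $h\ge\ell_J$. Hence $L^*_{\det}\le7Q$ for every outcome of the coins.

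*Online loss.* Consider a round, and let $\eta$ be the online threshold at its first timestep. At that time, the forecast ends within the pause. Thus the round's coin is independent of $\eta$ and of the earlier coins. With probability $1/2$, one of the following occurs:

- $\eta<\theta_{j+1}$, and the coin shows tails;
- $\eta\ge\theta_{j+1}$, and the coin shows heads.

Suppose one of them occurs. If the defender changes its threshold within the round, it pays at least 1. If it does not, then in the first event it pays at least $c_{j+1}\lceil1/c_{j+1}\rceil\ge1$ during the lull. In the second event, an attack that starts with the burst lasts through the entire burst and causes at least $Q\ell_{j+1}/\ell_j\ge QM$ damage. Call this last outcome a *miss*. Summing over the $QM$ rounds,

$$\mathbb EZ+\mathbb E[\text{number of misses}]\ge QM/2.$$

Now condition on all the coins, which fixes the damage function. The payoff of a best-response attack is at least

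$$QM\max_i\Pr[\text{miss in round }i\mid\text{coins}]\ \ge\ \sum_{i=1}^{QM}\Pr[\text{miss in round }i\mid\text{coins}].$$

The average of $\mathcal L$ over the coins is therefore at least $QM/2$, and some outcome attains this bound. ∎

*Proof of Theorem 1.* Theorem 2 gives the upper bound. For $\kappa\ge6$, Proposition 1 gives a ratio of at least

$$\frac{QM/2}{7Q+1}\ge\frac M{16}.$$

The maximality of $M$ implies $\kappa<2+(M+1)2^{M+2}\le2^{2M+3}$, so $M>(\log\kappa-3)/2$.

The ratio is also always at least 1. Indeed, if only $\mathcal D(1)$ is nonzero, then $\mathcal L\ge\mathcal D(1)=L^*_{\det}$, and $\mathcal D(1)$ can be arbitrarily large. Together, the two bounds give $\Omega(\log(2+\kappa))$. ∎

The lower bound is not a start-up effect. Since $Q$ is exponential in $\kappa$, it keeps its order even if the benchmark is charged $2^{\kappa/2}$ extra changes.

### 4.4 Randomized Thresholds and Multiple Subsystems

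Theorem 2 compares a deterministic schedule with a randomized benchmark. It therefore also limits what secrecy can achieve when the damage is known.

**Corollary 1.** *For every instance, $L^*_{\det}=O(1+\log H)\,L^*$. In particular, for one attack type, secret randomization reduces the loss by at most an absolute constant factor.*

*Proof.* If $C_d\le2L^*$, apply Theorem 2 with $w=T$, for which $K\le4$.

Otherwise, the optimal distribution uses a constant schedule with probability at least $1/2$. Let $\eta$ be a median of its threshold, conditioned on this event. With probability at least $1/4$, the schedule is constant and at most $\eta$. Its operating cost is then at least that of the fixed threshold $\eta$. With probability at least $1/4$, it is constant and at least $\eta$. Every attack then causes at least as much damage as against $\eta$. Hence, the fixed threshold $\eta$ has loss at most $4L^*$. ∎

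Next, consider $m$ subsystems with common $T$, $w$, and $C_d$. Each has its own detector, attack types, and damage function. An attack targets one subsystem and is visible only to its detector. The loss is the total expected operating cost plus the largest expected damage. The benchmark may correlate its schedules.

**Proposition 2.** *In this game, a deterministic online strategy has loss $O(\log\log(4T))\,(L^*+mC_d)$.*

*Proof.* Run one copy of the algorithms per subsystem, with a shared budget $B$. Within each timestep, execute the planners in a fixed order. Lemmas 1–3, 5, and 6 hold for each copy with the same proofs. Only Lemma 4 needs a change.

Summing Lemma 3 over the subsystems again bounds the heavy phases by $24L^*$. A light phase has price at most $4L^*+2C_d$. Hence, the light phases whose prices are added while $B<2L^*$ contribute at most $6L^*+2C_d$.

Consider a light phase whose price is added when $B\ge2L^*$. Its witness closed while $B<2L^*$, so each subsystem has at most one such phase. The budget does not change between Lines 1 and 8 of one execution, so this witness closed before the last timestep of the phase. Line 8 failed at the closing time. Thus the demand is at most $C_d$, and the price is at most $2C_d$.

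We obtain $\bar B\le30L^*+2(m+1)C_d$. The proof of Theorem 2 now applies, with at most $m$ incomplete phases. ∎

## 5 Examples

We evaluate Theorem 1 for two families of detectors. In both, $n=1$ and $C_d=1$. There is one threshold for each reaction time $\ell\in\{1,\dots,T\}$, and an off state with no false alarms and no detection.

**Exponential Trade-Off.** For CUSUM, the delay grows logarithmically with the mean time to a false alarm [5]. This motivates the curve $c=2^{-\ell}$.

Every threshold on a ladder has $\ell\le\log T$, so $\kappa\le1+\log\log T$. For $w=1$ and large $T$, the reaction times that are powers of two in $[\log\log T,\ \log T]$ form a ladder. Hence $\kappa=\Theta(\log\log T)$, and

$$R^*=\Theta(\log\log\log T).$$

If $w\ge T^\varepsilon$, every threshold on a ladder also has $\ell\ge\varepsilon\log T$. Then $\kappa\le1+\log(1/\varepsilon)$, and the ratio is bounded independently of $T$.

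**Power-Law Trade-Off.** Let $c=\ell^{-\beta}$ for a fixed $\beta>0$. If $\beta\le1$, a ladder must satisfy $\ell(\zeta_k)\le\ell(\zeta_1)^\beta\le\ell(\zeta_1)$. Thus $\kappa\le1$, and the ratio is constant without any forecast.

If $\beta>1$, the powers of two between $\max\{w,T^{1/\beta}\}^{1/\beta}$ and $T^{1/\beta}$ form a ladder. Therefore

$$\frac{\beta-1}{\beta^2}\log\frac Tw-1\ \le\ \kappa\ \le\ 1+\log\frac Tw,$$

and $R^*=\Theta(\log\log(4T/w))$, with constants depending on $\beta$.

**Comparison.** A forecast of $T^\varepsilon$ timesteps gives a constant ratio for the exponential curve. For a power law with $\beta>1$, a constant ratio requires a forecast that covers a constant fraction of the horizon. Taking $\beta=2$, and adding types that cause no damage, gives the following worst-case statement.

**Corollary 2.** *For one attack type, the supremum of $R^*$ over detectors and change costs is $\Theta(\log\log(4T/w))$. For fixed $\varepsilon>0$ and $w\le T^{1-\varepsilon}$, the supremum is $\Theta(\log\log T)$ as $T\to\infty$, uniformly in the number of attack types.*

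## 6 Related Work

The game is due to Ghafouri et al. [1], who developed it further in [2]. Both papers optimize a schedule for a damage function that is given in advance. Laszka et al. [3] select thresholds for several detectors when damage does not depend on time. Umsonst et al. [4] use randomly switched thresholds as a moving target defense against an attacker whose goal is uncertain. To our knowledge, no competitive guarantee was previously known for the game of [1] with unknown future damage.

Several of our tools come from online algorithms. Phases that end when no fixed state remains cheap go back to the work of Borodin, Linial, and Saks on metrical task systems [6]. For $N$ states with uniform switching costs, they show that the optimal ratio is $\Theta(N)$ for deterministic algorithms and $\Theta(\log N)$ for randomized ones. Moving to the middle of a shrinking feasible range is the idea behind the online tracking algorithm of Yi and Zhang [7]. Bienkowski and Schmid [8] study tracking with more general penalties. Our controller uses these two ideas. The counters for different rates follow the approach used for Meyerson's parking permit problem [9]. The lower bound applies Yao's averaging method [10] to a binary search.

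In those problems, the input specifies the requirement or service cost of each timestep. Here, the defender must derive its own requirements from a single worst-case damage term, whose acceptable size is unknown. A requirement can also be met earlier at a higher rate. The closing rule for blocks handles the first difficulty, and Lemma 3 handles the second. The doubling of distances in that lemma is the reason that $O(\log\log T)$ counter updates per phase suffice for any number of types.

Albers and Bals [11] study TCP acknowledgement with an objective that adds the maximum delay to the number of acknowledgements. This resembles our game with a single on-off detector and free changes. Bhore, Pawłowski, and Umboh [12] treat acknowledgement under general delay costs. Lu, Ren, and Liu [13] treat covering problems in which each batch pays its maximum delay. Our problem differs from these in the trade-off between sensitivity and reaction time, combined with a cost for reconfiguration.

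## 7 Concluding Remarks

We determined the cost of not knowing future damage in the threshold game of [1]. For one attack type, the optimal competitive ratio of every detector is $\Theta(\log(2+\kappa))$. For any number of types, a deterministic strategy achieves $O(\log\log T)$ against a clairvoyant, secretly randomizing benchmark. This order is optimal in the worst case for forecasts of up to $T^{1-\varepsilon}$ timesteps.

Three questions remain open: 1) whether the term $\log H$ in Theorem 2 is necessary when changes are free or the forecast is very long; 2) how far the constants can be reduced; and 3) whether a similar characterization holds when detection times are random, or when one attack is visible to several detectors.
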